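\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\title{The Quantum Memory Needed to Attain the Multiple Quantum Chernoff Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the identification of one among $r$ finite dimensional quantum states from $n$ copies that arrive one at a time. The optimal error exponent is the multiple quantum Chernoff bound (MQCB). For general mixed states, the known detectors attaining it store on the order of $\log n$ qubits. We show that a number of qubits independent of $n$ comes arbitrarily close to the MQCB if $r=2$, or if the Chernoff distance of one pair is at most $1/4$ of that of every other pair. Any memory that tends to infinity, however slowly, then attains the MQCB. This weakens the hypothesis of Nussbaum's attainment theorem and strengthens its conclusion. Unlike the case of unrestricted detectors, some hypothesis is necessary: for an open set of triples of faithful states, attainment requires $(1/3-o(1))\log_2 n$ qubits. The worst case memory cost of the MQCB is therefore $\Theta(\log n)$ qubits.
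\end{abstract}
\maketitle

\section{Introduction and main result}

Let $\Sigma=\{\rho_1,\ldots,\rho_r\}$, $r\geq2$, be equiprobable states on $\CC^d$, and suppose that $n$ copies of one of them are given. A \textsl{detector} is a positive operator valued measure (POVM) $E=\{E_1,\ldots,E_r\}$ on $(\CC^d)^{\otimes n}$. Its error probability is
\[
\Err_n(E)=\frac1r\sum_{i=1}^r\tr[\rho_i^{\otimes n}(\one-E_i)].
\]
The pairwise \textsl{Chernoff distances} and the \textsl{multiple quantum Chernoff bound} (MQCB) are
\[
\xi_{ij}=-\log\inf_{0<s<1}\tr[\rho_i^s\rho_j^{1-s}],\qquad \xi(\Sigma)=\min_{i<j}\xi_{ij}.
\]
We write $\bar\xi_{ij}$ for the smallest Chernoff distance of a pair other than $\{i,j\}$, with $\bar\xi_{12}=\infty$ if $r=2$. For unrestricted detectors the optimal exponent is known.

\begin{proposition}\label{prop:known}
a) \cite{NSz,NSz2} Every sequence of detectors satisfies $\limsup_n-\frac1n\log\Err_n(E_{(n)})\leq\xi(\Sigma)$.
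\newline b) \cite{Li} Some sequence of detectors satisfies $\lim_n-\frac1n\log\Err_n(E_{(n)})=\xi(\Sigma)$.
\end{proposition}

For $r=2$, part b) follows from the inequality of Audenaert et al.\ \cite{Aud}: for $A,B\geq0$ and $0<s<1$,
\begin{equation}\label{aud}
\min_{0\leq T\leq\one}\bigl(\tr[A(\one-T)]+\tr[BT]\bigr)\leq\tr[A^sB^{1-s}].
\end{equation}
For general $r$, Nussbaum and Szko\l a \cite{mult} obtained the exponent $\xi(\Sigma)/3$. Nussbaum \cite{Nus} then proved attainment of the MQCB whenever $\xi_{ij}\leq\bar\xi_{ij}/6$ for some pair. Audenaert and Mosonyi \cite{AM} replaced both fractions by $1/2$, and Li \cite{Li} removed the condition. Recently Cheng and Liu \cite{CL} bounded the optimal error by a dimension free multiple of the sum of the pairwise errors, and Lee and Lami \cite{LL} found the best universal constant. The detectors in these works act jointly on all $n$ copies. We ask how much quantum information must actually be stored.

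A \textsl{streaming detector with memory dimension $D$} has a quantum register $\CC^D$, that is, $\log_2D$ qubits, and an unlimited classical register. When a copy arrives, the detector applies an instrument with finitely many outcomes from $\CC^D\otimes\CC^d$ to $\CC^D$ (from $\CC^d$ to $\CC^D$ for the first copy). After the last copy it measures the register and decides. Every operation may depend on $n$ and on all earlier outcomes. Let $\Err_n^*(D)$ be the infimum of the error probabilities of these detectors. A sequence $(D_n)$ \textsl{attains the MQCB} if
\[
\lim_{n\to\infty}-\frac1n\log\Err_n^*(D_n)=\xi(\Sigma).
\]

For pure states, $D=r$ permits optimal discrimination, as shown by Blume-Kohout, Croke and Zwolak \cite{BCZ}. For mixed states, the sequential Schur transform \cite{BCH,CM} permits it with $O(\log n)$ qubits.

The obvious way to save memory is to repeat one measurement on blocks of $k$ copies. For two noncommuting faithful states this stays a fixed distance below the Chernoff bound, however large $k$ is. Indeed, for $1/2\leq s<1$ the two outcome distributions satisfy $\sum_xp_1(x)^sp_2(x)^{1-s}\geq\tilde Q_s^k$ by data processing \cite{FL}, where $\tilde Q_s=\tr[(\rho_2^{(1-s)/2s}\rho_1\rho_2^{(1-s)/2s})^s]$. This quantity is strictly larger than $\tr[\rho_1^s\rho_2^{1-s}]$ \cite{Hiai} and tends to $1$ as $s\to1$. The range $s\leq1/2$ is symmetric. We show that passing a single qubit from each block to the next closes this gap as $k\to\infty$.

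\medskip
\textbf{Theorem.} \emph{a) Assume that $r=2$, or that for some pair $i<j$}
\begin{equation}\label{gap}
\xi_{ij}\leq\tfrac14\,\bar\xi_{ij}.
\end{equation}
\emph{Then for every $\zeta<\xi(\Sigma)$ there is a finite $D$, independent of $n$, such that}
\[
\liminf_{n\to\infty}-\frac1n\log\Err_n^*(D)\geq\zeta .
\]
\emph{Consequently every sequence $D_n\to\infty$ attains the MQCB.}

\emph{b) For every $\Sigma$, the sequence $D_n=(n+1)^{d(d-1)/2}$ attains the MQCB.}

\emph{c) There is a nonempty open set of triples $\Sigma$ of faithful states on $\CC^4$ for which $\xi(\Sigma)>0$ and}
\[
\limsup_{n\to\infty}-\frac1n\log\Err_n^*(D_n)\leq0.97\,\xi(\Sigma)\qquad\text{\emph{whenever} } D_n=o\bigl((n/\log n)^{1/3}\bigr).
\]

Part a) covers every ensemble treated in \cite{Nus} and lowers the memory from $O(\log n)$ qubits to an arbitrarily slowly growing number. To our knowledge it is new even for two mixed qubit states. Part b) only combines \cite{Li} with \cite{BCH,CM}; it is stated because part c) shows that its order, $\log n$ qubits, is optimal. Thus a condition on the ensemble, which Li's theorem made unnecessary for unrestricted detectors, is needed again when memory is limited.

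\section{Proof of the Theorem}

We first recall the sequential Schur transform \cite{BCH,CM}. By Schur--Weyl duality, a unitary independent of $\rho$ takes $\rho^{\otimes k}$ to $\bigoplus_\lambda\pi_\lambda(\rho)\otimes\one_{m_\lambda}$. Here $\lambda$ runs over the partitions of $k$ with at most $d$ parts, and $\pi_\lambda$ acts on a space $V_\lambda$ of dimension at most $(k+1)^{d(d-1)/2}$. The space $V_\lambda\otimes\CC^d$ is the direct sum of the $V_{\lambda'}$ obtained by adding one box to $\lambda$. Measuring $\lambda'$ after each copy therefore converts $\rho_i^{\otimes k}$ into
\[
S_i=\bigoplus_\lambda m_\lambda\pi_\lambda(\rho_i)\quad\text{on}\quad\mathcal H=\bigoplus_\lambda V_\lambda,\qquad\dim\mathcal H\leq(k+1)^{d^2},
\]
while only one space $V_\lambda$ is stored at any time. Clearly
\begin{equation}\label{schur}
\tr[S_i^sS_j^{1-s}]=\bigl(\tr[\rho_i^s\rho_j^{1-s}]\bigr)^k .
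\end{equation}
The conversion is reversed by appending maximally mixed multiplicity registers. Taking $k=n$ and applying Proposition \ref{prop:known} proves part b).

\subsection{Detectors with bounded memory}

In this subsection $\Sigma$ is arbitrary; condition (\ref{gap}) is not assumed.

\begin{proposition}\label{prop:main}
Let $0<s\leq1/2$ and $0\leq\zeta<\infty$ satisfy $\tr[\rho_1^s\rho_2^{1-s}]\leq e^{-\zeta}$ and $4\zeta\leq\bar\xi_{12}$. Then for every $k\geq1$ and $D=2(k+1)^{d(d-1)/2}$,
\[
\liminf_{n\to\infty}-\frac1n\log\Err^*_n(D)\geq\zeta-\frac{C\log(k+1)}{sk},
\]
where $C$ depends only on $d$ and $r$.
\end{proposition}

If $0\leq\zeta<\min(\xi_{12},\bar\xi_{12}/4)$, a suitable $s$ exists after possibly exchanging $\rho_1$ and $\rho_2$. Hence bounded memory always approaches the exponent $\min(\xi_{12},\bar\xi_{12}/4)$. Under (\ref{gap}), with the pair labelled $\{1,2\}$, this exponent is $\xi(\Sigma)$. Since $\Err_n^*(D)$ is nonincreasing in $D$, part a) follows, with Proposition \ref{prop:known}a) as the converse.

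The main tool compresses any system to one qubit and increases the overlap of two given operators by a factor that is only polynomial in the dimension. Inner products are antilinear in the first argument.

\begin{lemma}\label{lem:qubit}
Let $X,Y\geq0$ act on $\CC^N$, and let $\tr[XY]\leq t$ with $t>0$. There are at most $2N^2$ operators $K_\alpha:\CC^N\to\CC^2$ with $\sum_\alpha K_\alpha^*K_\alpha=\one$, and operators $X_\alpha,Y_\alpha\geq0$ on $\CC^2$, such that
\[
\tr[X_\alpha Y_\alpha]\leq2^{12}N^4t,\qquad K_\alpha\varphi(X)K_\alpha^*\leq\varphi(X_\alpha),\qquad K_\alpha\varphi(Y)K_\alpha^*\leq\varphi(Y_\alpha)
\]
for every nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$.
\end{lemma}

\begin{proof}
Take spectral decompositions $X=\sum_ix_ie_ie_i^*$ and $Y=\sum_jy_jf_jf_j^*$ with nonincreasing eigenvalues, and put $x_{N+1}=y_{N+1}=0$. Define
\[
\eta=\frac1{8N^2},\qquad T=\frac{16t}{\eta^2}=2^{10}N^4t,\qquad\Delta=\{(i,j):x_iy_j>T\}.
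\]
The set $\Delta$ is closed under decreasing either index. Let $J(i)$ be the number of $j$ with $(i,j)\in\Delta$, and let $I(j)$ be the number of $i$ with $(i,j)\in\Delta$. Then
\begin{equation}\label{edge}
x_iy_{J(i)+1}\leq T,\qquad x_{I(j)+1}y_j\leq T.
\end{equation}
Let $G_{ij}=\langle e_i,f_j\rangle$, and let $G^{(ij)}$ be the upper left $i\times j$ corner of $G$. Since $\sum x_iy_j|G_{ij}|^2\leq t$,
\begin{equation}\label{corner}
\|G^{(ij)}\|^2\leq\frac{t}{x_iy_j}<\frac{\eta^2}{16}\qquad\text{for }(i,j)\in\Delta.
\end{equation}

Thus the Gram matrix of $e_1,\ldots,e_i,f_1,\ldots,f_{J(i)}$ is within $\eta/4$ of the identity in operator norm. Let $u_i$ be the vector in the span of this family that satisfies $\langle e_i,u_i\rangle=1$ and is orthogonal to the other members. The inner products of $u_i-e_i$ with the family form a vector of length at most $\eta/4$, so $\|u_i-e_i\|\leq\eta/2$. Symmetrically, there is $v_j$ with $\langle f_j,v_j\rangle=1$ and $\|v_j-f_j\|\leq\eta/2$ that is orthogonal to $f_1,\ldots,f_{j-1},e_1,\ldots,e_{I(j)}$.

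The matrices $U_{ki}=\langle e_k,u_i\rangle$ and $V_{lj}=\langle f_l,v_j\rangle$ are lower triangular and within $1/2$ of the identity. With $c=U^{-1}G(V^*)^{-1}$ we have
\begin{equation}\label{resol}
\one=\sum_{i,j}c_{ij}u_iv_j^*.
\end{equation}
By triangularity $|c_{ij}|\leq4\|G^{(ij)}\|$, so (\ref{corner}) gives
\begin{equation}\label{cij}
|c_{ij}|\leq\eta,\qquad x_iy_j|c_{ij}/\eta|^2\leq T\qquad\text{for }(i,j)\in\Delta.
\end{equation}

For $(i,j)\in\Delta$ choose unit vectors $p,p'\in\CC^2$ with $\langle p,p'\rangle=c_{ij}/\eta$. Write $x'=x_{I(j)+1}\leq x_i$ and $y'=y_{J(i)+1}\leq y_j$, and set
\[
K_{ij}=\sqrt\eta\,(pu_i^*+p'v_j^*),\qquad X_{ij}=x_ipp^*+x'(\one-pp^*),\qquad Y_{ij}=y_jp'p'^*+y'(\one-p'p'^*).
\]
The orthogonality properties of $u_i$ and $v_j$, together with $\|u_i\|^2,\|v_j\|^2\leq2$, give
\[
K_{ij}\varphi(X)K_{ij}^*\leq4\eta\bigl(\varphi(x_i)pp^*+\varphi(x')p'p'^*\bigr)\leq8\eta\,\varphi(X_{ij})\leq\varphi(X_{ij}),
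\]
and likewise for $Y$. By (\ref{edge}) and (\ref{cij}),
\[
\tr[X_{ij}Y_{ij}]\leq x_iy_j|c_{ij}/\eta|^2+x_iy'+x'y_j+x'y'\leq4T.
\]

It remains to decompose $\Omega=\one-\sum_\Delta K_{ij}^*K_{ij}$. Since $\|K_{ij}\|^2\leq\eta(2+\eta)^2<5\eta$, we have $0<\Omega\leq\one$. By (\ref{resol}),
\[
\Omega=\sum_{(i,j)\notin\Delta}c_{ij}u_iv_j^*-\sum_{(i,j)\in\Delta}\bigl(\eta u_iu_i^*+\eta v_jv_j^*+\bar c_{ij}v_ju_i^*\bigr).
\]
Fix $(k,l)\in\Delta$. No term of this expression contributes to $\langle e_k,\Omega f_l\rangle$:
\begin{itemize}
\item A contribution from $u_iv_j^*$ needs $i\leq k$ and $j\leq l$, which forces $(i,j)\in\Delta$.
\item A contribution from $u_iu_i^*$ needs $i\leq k$ and $(i,l)\notin\Delta$, which is impossible. The case of $v_jv_j^*$ is symmetric.
\item A contribution from $v_ju_i^*$ needs $(k,j),(i,l)\notin\Delta$. Then $x_ix_ky_jy_l\leq T^2$, contrary to $(i,j),(k,l)\in\Delta$.
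\end{itemize}
Hence $\langle e_k,\Omega f_l\rangle=0$ on $\Delta$.

Apply the Gram--Schmidt procedure to $\Omega^{1/2}e_1,\ldots,\Omega^{1/2}e_N$, and multiply the resulting orthonormal basis by $\Omega^{1/2}$. This yields vectors $w_k$ with $\sum_kw_kw_k^*=\Omega$, $\|w_k\|\leq1$ and $w_k\perp e_1,\ldots,e_{k-1}$. Moreover $w_k$ lies in the span of $\Omega e_1,\ldots,\Omega e_k$, so $w_k\perp f_1,\ldots,f_{J(k)}$. Complete the instrument by $K_k=pw_k^*$, with any unit vector $p$, and put $X_k=x_k\one$ and $Y_k=y_{J(k)+1}\one$. Both operator inequalities hold, and $\tr[X_kY_k]\leq2T$ by (\ref{edge}).
\end{proof}

As in \cite{Nus}, the detector will first test for $\rho_3,\ldots,\rho_r$ and then decide between $\rho_1$ and $\rho_2$. Here the first test must be made block by block, and the next lemma supplies a basis for it. The idea of orthonormalizing eigenvectors in order of decreasing eigenvalue is taken from \cite{mult,Li}.

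Put $q=e^{-k\zeta}$ and $N=\dim\mathcal H$. We write $A\lesssim B$ if $A\leq(k+1)^{C}B$ with $C$ depending only on $d$ and $r$. By (\ref{schur}) and $S_i\leq\one$, the hypotheses of Proposition \ref{prop:main} give
\begin{equation}\label{overl}
\tr[S_1^sS_2^{1-s}]\leq q,\qquad\tr[S_iS_j]\leq q^4\quad\text{for }i\neq j,\ \{i,j\}\neq\{1,2\}.
\end{equation}

\begin{lemma}\label{lem:basis}
There are an orthonormal basis $(b_a)$ of $\mathcal H$, disjoint index sets $F_3,\ldots,F_r$ with union $F$, numbers $z_a\in[1,q^{-4}]$ for $a\in F$, and a diagonal operator $W\geq\one$ with $Wb_a=z_a^sb_a$ for $a\in F$, such that
\begin{align}
&\langle b_a,S_ib_a\rangle\lesssim1/z_a\qquad(a\in F_j,\ i\neq j),\label{b1}\\
&S_j\lesssim q^2Z_j^{1/2}\qquad(j\geq3),\label{b2}\\
&S_2\lesssim(qW)^{1/(1-s)},\qquad\tr[S_1^sW]\lesssim1.\label{b3}
\end{align}
Here $Z_j$ is diagonal, with entry $z_a$ for $a\in F_j$ and entry $1$ otherwise.
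\end{lemma}

\begin{proof}
Fix orthonormal eigenbases of $S_3,\ldots,S_r$. List their members with eigenvalue above $2rNq^2$ as $g_1,g_2,\ldots$, with eigenvalues $\mu_1\geq\mu_2\geq\cdots$. Let $F_j$ index those taken from $S_j$, and put $z_a=\mu_a/q^4\in[q^{-2},q^{-4}]$. If $r=2$, the list is empty.

Distinct vectors from the same state are orthogonal. For vectors from different states, (\ref{overl}) gives $\mu_a\mu_{a'}|\langle g_a,g_{a'}\rangle|^2\leq q^4$, so $|\langle g_a,g_{a'}\rangle|\leq1/(2rN)$. The list has at most $rN$ members, so its Gram matrix is at least $\one/2$. Gram--Schmidt therefore produces orthonormal vectors $b_a$, $a\in F$, where $b_a$ is a combination of $g_1,\ldots,g_a$ with coefficients of modulus at most $\sqrt2$. Let $P$ project onto their span. Put $B=(\one-P)S_2(\one-P)$, complete the basis by eigenvectors of $B$, and define
\[
W=\sum_{a\in F}z_a^sb_ab_a^*+(\one-P)+q^{-1}B^{1-s}.
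\]

Let $a\in F_j$ and $i\neq j$. Remove from $S_i$ the spectral terms belonging to the $g_{a'}$ with $a'\in F_i$ and $a'<a$, and call the result $S'$. Nothing is removed if $i\leq2$. Since $b_a$ is orthogonal to the removed vectors, $\langle b_a,S_ib_a\rangle=\langle b_a,S'b_a\rangle$. For $a'\leq a$, the number $\langle g_{a'},S'g_{a'}\rangle$ vanishes if $g_{a'}$ was removed, and otherwise is at most $q^4/\mu_{a'}\leq1/z_a$ by (\ref{overl}). This proves (\ref{b1}).

For $j\geq3$ consider the diagonal entries of $S_j$. At $a\in F_j$ the entry is at most $\mu_a\leq\mu_a^{1/2}=q^2z_a^{1/2}$, because $b_a\perp g_1,\ldots,g_{a-1}$. At $a\in F\setminus F_j$ it is $\lesssim q^2$ by (\ref{b1}), and outside $F$ it is at most $2rNq^2$. A positive $N\times N$ matrix is at most $N$ times its diagonal, which proves (\ref{b2}).

By (\ref{b1}), $PS_2P\lesssim q^2\one$. Therefore
\[
S_2\leq2B+2PS_2P\lesssim B+q^2\one,\qquad B\leq2S_2+2PS_2P\lesssim S_2+q^2\one.
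\]
The operator $(qW)^{1/(1-s)}$ dominates $B$, and it dominates $q^2\one$ because $s\leq1/2$. This gives the first half of (\ref{b3}). Operator monotonicity gives $B^{1-s}\lesssim S_2^{1-s}+q\one$, so $\tr[S_1^sB^{1-s}]\lesssim q$. Also $\langle b_a,S_1^sb_a\rangle\leq\langle b_a,S_1b_a\rangle^s\lesssim z_a^{-s}$ for $a\in F$, and $\tr[S_1^s]\leq N$. These three bounds give the second half.
\end{proof}

We need one more inequality. If $A\geq0$ and $\|Kv\|\geq\|v\|/2$ for all $v$ in the support of $A$, then
\begin{equation}\label{hansen}
(KAK^*)^s\leq4KA^sK^*.
\end{equation}
To see this, define a contraction $V$ by $VKv=v/2$ for $v$ in the support of $A$, and by $V=0$ on the orthogonal complement of these vectors $Kv$. Hansen's inequality \cite{Hansen} states that $VH^sV^*\leq(VHV^*)^s$ for contractions $V$ and $H\geq0$. For $H=KAK^*$ it gives $VH^sV^*\leq(A/4)^s\leq A^s$. Conjugation by $K$ yields (\ref{hansen}).

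\medskip
\begin{proof}[Proof of Proposition \ref{prop:main}]
Split the stream into $M=\lfloor n/k\rfloor\geq1$ blocks and discard the remaining copies. The detector keeps one qubit while it converts the next block into $S_i$. On reading the last copy of the block, it applies an instrument from $\CC^2\otimes\mathcal H$ to $\CC^2$. This needs memory dimension $2(k+1)^{d(d-1)/2}$.

A \textsl{history} is a sequence of outcomes of these instruments; the outcomes of the Schur transform are not included. For a history of length $l$, let $\tau_i$ be the state of the qubit under $\rho_i$, with trace equal to the probability of the history. Let $\Gamma=(k+1)^{C_0}$, with $C_0$ fixed below, and put
\[
x_*=q^{sM},\qquad y_*=2\Gamma^M/x_*,\qquad\kappa=q^{-4}y_*^{1/s}.
\]
To each history of length $l\leq M$ we attach operators $X,Y,\nu\geq0$ on the qubit and numbers $L_3,\ldots,L_r\geq1$, such that
\begin{align}
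\tr[XY]&\leq\Gamma^l,\label{i0}\\
\tau_1&\leq\Gamma^lX^{1/s}+\nu,\label{i1}\\
\tau_2&\leq\Gamma^l(q^lY)^{1/(1-s)},\label{i2}\\
\tau_j&\leq\Gamma^lq^{2l}\min(Y^{1/s},\kappa L_j)^{1/2}\qquad(j\geq3).\label{i3}
\end{align}
The minimum is applied to the eigenvalues of $Y^{1/s}$. The number $L_j$ records the evidence for $\rho_j$, and $\nu$ is a negligible remainder. For $l=0$ the memory is one dimensional, and we take $X=Y=L_j=1$ and $\nu=0$. A block is processed in three steps.

\textsl{Truncation.} Replace the eigenvalues of $X$ below $x_*$ by zero, and transfer the corresponding part of $\Gamma^lX^{1/s}$ to $\nu$. This changes only the bookkeeping. It preserves (\ref{i0})--(\ref{i3}) and adds at most $2\Gamma^Mq^M$ to $\tr\nu$. Let $\Pi$ be the spectral projection of $Y$ for the eigenvalues above $y_*$. Every unit vector $v$ in the support of the truncated $X$ satisfies
\begin{equation}\label{half}
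\|\Pi v\|^2\leq\frac{\tr[XY]}{x_*y_*}\leq\frac12 .
\end{equation}

\textsl{Test for $\rho_3,\ldots,\rho_r$.} With $R=(\one+\Pi)/2$ and $P=\sum_{a\in F}b_ab_a^*$, apply the instrument
\[
K_a=R^{1/2}\otimes b_a^*\quad(a\in F),\qquad K_0=(\one-R\otimes P)^{1/2}.
\]
Thus the test has full strength on the range of $\Pi$ and half strength elsewhere. The remainder $\nu$ is always transformed by the same map as $\tau_1$. We check that (\ref{i0})--(\ref{i3}) hold after each outcome, with the powers of $q$ advanced from $l$ to $l+1$ and with an extra factor $\lesssim1$ on $\Gamma^l$.

After an outcome $a\in F_j$, the new states are $\langle b_a,S_ib_a\rangle R^{1/2}\tau_iR^{1/2}$. Multiply $L_j$ by $z_a$, and set
\[
X'=z_a^{-s}\bigl(R^{1/2}X^{1/s}R^{1/2}\bigr)^s,\qquad Y'=z_a^sY.
\]
The operator $R$ commutes with $Y$ and satisfies $\one/2\leq R\leq\one$, so (\ref{hansen}) gives $\tr[X'Y']\leq4\tr[XY]$. The bound (\ref{i1}) propagates by (\ref{b1}), and (\ref{i2}) propagates by (\ref{b3}). By (\ref{b2}), the state $\tau_j$ acquires a factor $\lesssim q^2z_a^{1/2}$, while both entries of its minimum in (\ref{i3}) are multiplied by $z_a$. For any other index $j'\geq3$ the factor is $\lesssim q^2$, and the minimum does not decrease. Hence (\ref{i3}) propagates too.

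After the outcome $0$, the new states are $K_0(\tau_i\otimes S_i)K_0$. Leave every $L_j$ unchanged, and set
\[
X'=\bigl(K_0(X^{1/s}\otimes S_1)K_0\bigr)^s,\qquad Y'=Y\otimes W.
\]
Then (\ref{i1}) propagates by definition. Since $K_0^2\geq\frac12(\one-\Pi)\otimes\one$, inequality (\ref{half}) shows that $\|K_0v\|\geq\|v\|/2$ on the support of $X\otimes\one$. Thus $X'\leq4K_0(X\otimes S_1^s)K_0$ by (\ref{hansen}). The contraction $K_0$ commutes with $Y'$, so
\[
\tr[X'Y']\leq4\tr[XY]\tr[S_1^sW]\lesssim\Gamma^l,
\]
and (\ref{i2}) propagates by (\ref{b3}).

For (\ref{i3}), in view of (\ref{b2}), it suffices to show that
\begin{equation}\label{cap}
K_0\bigl(\min(Y^{1/s},\kappa L_j)\otimes Z_j\bigr)^{1/2}K_0\leq\min\bigl((Y\otimes W)^{1/s},\kappa L_j\bigr)^{1/2}.
\end{equation}
Both sides are diagonal in the basis $f\otimes b_a$, where $Yf=yf$. If $a\notin F_j$, use $W\geq\one$. If $a\in F_j$ and $y>y_*$, then $K_0(f\otimes b_a)=0$. If $a\in F_j$ and $y\leq y_*$, then $y^{1/s}z_a\leq\kappa\leq\kappa L_j$. In this last case the right side equals $(y^{1/s}z_a)^{1/2}$, which bounds the left side. This proves (\ref{cap}).

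\textsl{Compression.} After the outcome $0$ the system has dimension at most $2N$. Return it to a qubit by applying Lemma \ref{lem:qubit} to $X'$ and $Y'$. Apart from the remainder, the bounds (\ref{i1})--(\ref{i3}) are nondecreasing functions of $X'$ or $Y'$, so they persist. The bound (\ref{i0}) acquires a further factor $\lesssim1$.

None of the hidden factors depends on $\Gamma$, and a block has at most $N+8N^2\lesssim1$ outcomes. For $C_0=C_0(d,r)$ large enough, (\ref{i0})--(\ref{i3}) therefore hold for all $l\leq M$, and there are at most $\Gamma^l$ histories of length $l$. The instruments preserve total trace, so the sum of $\tr\nu$ over the final histories is at most $2M\Gamma^{2M}q^M$.

\textsl{Decision.} If $L_j\geq q^{-M}$ for some $j\geq3$, output the least such $j$. Otherwise apply the Holevo--Helstrom test for $\tau_1$ against $\tau_2$, that is, the minimizer in (\ref{aud}). There are three sources of error.

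First, $L_j$ may reach $q^{-M}$ under some $\rho_i$ with $i\neq j$. Given the past, an outcome $a\in F_j$ has probability at most $\langle b_a,S_ib_a\rangle\lesssim1/z_a$. So each block multiplies the expectation of $L_j$ by a factor $\lesssim1$, which we may take to be at most $\Gamma$. By Markov's inequality this error has probability at most $\Gamma^Mq^M$.

Second, $L_j$ may stay below $q^{-M}$ under $\rho_j$. By (\ref{i3}), this has probability at most
\[
2\Gamma^{2M}q^{2M}(\kappa q^{-M})^{1/2}=2\Gamma^{2M}(2\Gamma^M)^{1/(2s)}q^{M-2}.
\]

Third, the binary test may fail. By (\ref{aud}) and (\ref{i0})--(\ref{i2}), its two errors on one history sum to at most $\tr\nu+\Gamma^{2M}q^M$. The sum over all histories is at most $(2M\Gamma^{2M}+\Gamma^{3M})q^M$.

Altogether $\Err_n^*(D)\leq(k+1)^{CM/s}q^{M-2}$, which proves the proposition.
\end{proof}

\subsection{Ensembles that need logarithmic memory}

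The example exploits the fact that good tests against two noncommuting alternatives need not combine into a good test against both, as found by Mosonyi, Szil\'agyi and Weiner \cite{MSW}. The memory bound was suggested by the lower bounds for deterministic approximate counting \cite{Ajtai,Wang}. No result of these papers is used.

Let $|0\rangle,|1\rangle,c_+,c_-$ be an orthonormal basis of $\CC^4$, and write $\CC^2$ for the span of the first two vectors. Fix $\delta=20^{-15}$ and define
\begin{gather*}
a_\pm=|1\rangle\pm\delta|0\rangle,\qquad\sigma_0=|0\rangle\langle0|+\delta^4|1\rangle\langle1|,\qquad\sigma_\pm=a_\pm a_\pm^*+\delta^2a_\mp a_\mp^*,\\
A_0=\sigma_0+\delta^8(c_+c_+^*+c_-c_-^*),\qquad A_\pm=\delta^4\sigma_\pm+c_\pm c_\pm^*.
\end{gather*}
Let $P_\pm$ project onto $a_\pm$. From $a_\mp a_\mp^*\leq2a_\pm a_\pm^*+8\delta^2\one$ we get $\sigma_\pm\leq4P_\pm+9\delta^4\one$ on $\CC^2$. Hence $\sigma_\pm^{1/2}\leq2P_\pm+3\delta^2\one$ and $\tr[\sigma_0^{1/2}\sigma_\pm^{1/2}]\leq8\delta^2$. It follows that
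\[
\tr[A_0^{1/2}A_\pm^{1/2}]\leq9\delta^4,\qquad\tr[A_+^{1/2}A_-^{1/2}]\leq2\delta^4.
\]
Each $A_i$ has trace strictly between $1$ and $2$. Normalize the $A_i$ and mix in a little of the maximally mixed state. This shows that the open set of triples of states defined by
\begin{equation}\label{open}
\rho_i>A_i/2,\qquad\tr[\rho_i^{1/2}\rho_j^{1/2}]<10\delta^4\qquad(i\neq j\in\{0,+,-\})
\end{equation}
is nonempty. Its members are faithful and have $\xi(\Sigma)\geq3.94\log(1/\delta)$. Since $3.8/3.94<0.97$, part c) follows from the next statement.

\begin{proposition}\label{prop:lower}
If (\ref{open}) holds and $D_n^3\log n=o(n)$, then $\Err_n^*(D_n)\geq\delta^{3.8n}$ for all large $n$.
\end{proposition}

From now on $n$ is large, and
\[
D=D_n,\qquad w=\lceil\log_2n\rceil,\qquad m=w\Bigl\lfloor\frac{8n}{15w}\Bigr\rfloor,\qquad\Lambda=\log(4/\delta^3),\qquad L=w\Lambda+1.
\]
In particular $m\leq2^w$ and $(4D+2)^2\leq2^w\leq e^L$. A \textsl{chain} is a sequence of nonzero subspaces $\mathcal R_l\subset(\CC^2)^{\otimes l}$, $0\leq l\leq m$, with
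\[
\mathcal R_0=\CC,\qquad\mathcal R_{l+1}\subset\mathcal R_l\otimes\CC^2,\qquad\dim\mathcal R_l\leq D.
\]
On $(\CC^2)^{\otimes l}$ we use the three norms $|u|_i=\langle u,\sigma_i^{\otimes l}u\rangle^{1/2}$, $i\in\{0,+,-\}$. For a chain and $t>0$ put
\[
h_l(t)=\min\bigl\{|u|_+|v|_-:\ u,v\in\mathcal R_l,\ |u|_0=1,\ |u-v|_0\leq e^{-t}\bigr\}.
\]
This is positive and nondecreasing in $t$. Call an integer $j\geq1$ \textsl{steep for $l$} if $h_l((j+1)L)>2^wh_l(jL)$.

\begin{lemma}\label{lem:steep}
For each $l$, at most $16D^3$ integers are steep.
\end{lemma}

\begin{proof}
Otherwise there are more than $(2D)^3$ steep integers $j_1<j_2<\cdots$ of equal parity. Let $(u_a,v_a)$ attain $h_l(j_aL)$, and put $p=2D+1$.

We first pass to a subsequence of length $p$ on which both $|u_a|_+$ and $|v_a|_-$ are monotone. By the Erd\H os--Szekeres theorem, a sequence of more than $bb'$ real numbers has a nonincreasing subsequence of length $b+1$ or a nondecreasing one of length $b'+1$. So $|v_a|_-$ is nonincreasing on $p$ terms or nondecreasing on $(2D)^2+1$ terms. In the first case $|u_a|_+$ is nondecreasing on those terms, because the products are. In the second case apply the theorem again, to $|u_a|_+$. Relabel the subsequence by $1,\ldots,p$.

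Since $p>2\dim\mathcal R_l$, there is a relation $\sum_a\theta_a(u_a,v_a)=0$ with $\max_a|\theta_a|=1$. The first components of some two consecutive partial sums are at $|\cdot|_0$-distance $1$. Hence for some $b$ with $1\leq b<p$, the pair
\[
(u,v)=\sum_{a\leq b}\theta_a(u_a,v_a)=-\sum_{a>b}\theta_a(u_a,v_a)
\]
has $|u|_0\geq1/2$. To bound $|u|_+$, use the first sum if $|u_a|_+$ is nondecreasing and the second sum otherwise. Either way $|u|_+\leq p|u_b|_+$. Likewise $|v|_-\leq p|v_b|_-$. The second sum also gives $|u-v|_0\leq pe^{-(j_b+2)L}$. Dividing the pair by $|u|_0$ and using $2p\leq e^L$, we obtain
\[
h_l((j_b+1)L)\leq4p^2h_l(j_bL)\leq2^wh_l(j_bL).
\]
This contradicts the steepness of $j_b$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Fix $\gamma>0$. For all large $n$, every chain satisfies $h_m(\gamma m)\geq(\delta^3/9)^m$.
\end{lemma}

\begin{proof}
Let $\mu\in(0,1)$ be a lower bound for the eigenvalues of $\sigma_\pm$ on $\CC^2$. We claim that for $t>L$,
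\begin{align}
h_{l+w}(t)&\geq(\delta^3/4)^w\,h_l(t-w\Lambda),\label{stepA}\\
h_{l+w}(t)&\geq(\mu/4)^w\,h_l(t-1/m).\label{stepB}
\end{align}
Let $(u,v)$ attain $h_{l+w}(t)$. Both vectors lie in $\mathcal R_l\otimes(\CC^2)^{\otimes w}$.

For (\ref{stepA}), use the basis $b_\pm=(|1\rangle\pm\delta^{-1}|0\rangle)/2$, which is dual to $a_\pm$ and has $|b_\pm|_0\leq1/\delta$. For $z\in\{+,-\}^w$ let $a_z$ and $b_z$ be the corresponding product vectors. Then $u=\sum_zu_z\otimes b_z$ with $u_z=(\one\otimes a_z^*)u\in\mathcal R_l$, and similarly for $v$. By the triangle inequality, some $z$ has $|u_z|_0\geq(\delta/2)^w$. If this $z$ has $w_\pm$ entries equal to $\pm$, then $\sigma_\pm^{\otimes w}\geq\delta^{2w_\mp}a_za_z^*$. Therefore
\[
|u|_+|v|_-\geq\delta^w|u_z|_+|v_z|_- .
\]
Also $a_\pm a_\pm^*\leq4\delta^{-4}\sigma_0$, so $|u_z-v_z|_0\leq(2/\delta^2)^we^{-t}\leq e^{-t+w\Lambda}|u_z|_0$. Normalizing $(u_z,v_z)$ proves (\ref{stepA}).

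For (\ref{stepB}), expand instead $u=\sum_zu_z\otimes|z\rangle$ and $v=\sum_zv_z\otimes|z\rangle$ over $z\in\{0,1\}^w$. With $\omega_z=\langle z|\sigma_0^{\otimes w}|z\rangle\leq1$,
\[
\sum_z\omega_z\bigl(|u_z|_0^2-e^{2t-2/m}|u_z-v_z|_0^2\bigr)\geq1-e^{-2/m}\geq1/m\geq2^{-w}.
\]
Some summand is at least $4^{-w}$. For that $z$ we have $|u_z|_0^2\geq4^{-w}$ and $|u_z-v_z|_0\leq e^{-t+1/m}|u_z|_0$. Since $|u|_+|v|_-\geq\mu^w|u_z|_+|v_z|_-$, inequality (\ref{stepB}) follows.

Now consider the $m/w$ indices $l=0,w,\ldots,m-w$. There are $\lfloor\gamma m/L\rfloor-1$ integers $j\geq1$ with $(j+1)L\leq\gamma m$. By Lemma \ref{lem:steep} and averaging, one of them is steep for at most a fraction $O(D^3L/m)=o(1)$ of these indices. Fix this $j$ and set
\[
t_l=(j+1)L-\frac{m-l}{wm}.
\]
Then $t_{l+w}-1/m=t_l\leq(j+1)L$ and $t_{l+w}-w\Lambda\geq jL$. If $j$ is not steep for $l$, then (\ref{stepA}) gives
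\[
h_{l+w}(t_{l+w})\geq(\delta^3/4)^wh_l(jL)\geq(\delta^3/8)^wh_l(t_l).
\]
If $j$ is steep for $l$, then (\ref{stepB}) gives $h_{l+w}(t_{l+w})\geq(\mu/4)^wh_l(t_l)$. Finally $h_0(t_0)=1-e^{-t_0}\geq1/2$. Hence
\[
h_m(\gamma m)\geq h_m(t_m)\geq\tfrac12(\delta^3/8)^m(\mu/4)^{o(m)},
\]
uniformly in the chain, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Suppose that for infinitely many $n$ some streaming detector with memory dimension $D$ has error below $\delta^{3.8n}$. Refining the outcomes, we may assume that each has a single Kraus operator. For a record $x$ of the first $m$ outcomes, let $K_x:(\CC^2)^{\otimes m}\to\CC^D$ be the composite Kraus operator, restricted to inputs from $\CC^2$. Put $\tau_x^i=K_x\sigma_i^{\otimes m}K_x^*$. Let $T_x^\pm$ be the POVM element on the memory for the final decision $0$, given the record $x$ and given that all remaining inputs equal $c_\pm$.

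By (\ref{open}),
\begin{align*}
\rho_0^{\otimes n}&\geq2^{-n}\delta^{8(n-m)}\,\sigma_0^{\otimes m}\otimes(c_\pm c_\pm^*)^{\otimes(n-m)},\\
\rho_\pm^{\otimes n}&\geq2^{-n}\delta^{4m}\,\sigma_\pm^{\otimes m}\otimes(c_\pm c_\pm^*)^{\otimes(n-m)}.
\end{align*}
Each of the three individual error probabilities is at most $3\delta^{3.8n}$. For both signs we conclude that
\begin{align*}
\sum_x\tr[\tau_x^0(\one-T_x^\pm)]&\leq\alpha:=3\cdot2^n\delta^{3.8n-8(n-m)},\\
\sum_x\tr[\tau_x^\pm T_x^\pm]&\leq\beta:=3\cdot2^n\delta^{3.8n-4m}.
\end{align*}
Since $m=8n/15+O(\log n)$ and $2\delta^{1/15}=1/10$,
\begin{equation}\label{ab}
\alpha=10^{-n+o(n)},\qquad\beta=\delta^{3m}\,10^{-n+o(n)}.
\end{equation}

Divide each of the four inequalities by its right side and add them. Since $\sum_x\tr\tau_x^0\geq1$, some record $x$ with $\tau_x^0\neq0$ satisfies, for both signs,
\[
\tr[\tau_x^0(\one-T_x^\pm)]\leq4\alpha\tr\tau_x^0,\qquad\tr[\tau_x^\pm T_x^\pm]\leq4\beta\tr\tau_x^0.
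\]
Let $\mathcal R_l$ be the range of the adjoint of the restricted composite Kraus operator for the first $l$ outcomes of $x$. These spaces form a chain, because each composite operator factors through the previous one tensored with the identity.

Let $f$ be a unit eigenvector of $\tau_x^0$ for its largest eigenvalue $\lambda\geq\tr\tau_x^0/D$. Define vectors in $\mathcal R_m$ by
\[
u=\lambda^{-1/2}K_x^*T_x^+f,\qquad v=\lambda^{-1/2}K_x^*T_x^-f.
\]
We have $\|f-T_x^\pm f\|^2\leq\langle f,(\one-T_x^\pm)f\rangle\leq4\alpha D$. Moreover $|\lambda^{-1/2}K_x^*g|_0\leq\|g\|$ for all $g\in\CC^D$, with equality for $g=f$. Hence
\[
|u|_0\geq1-2\sqrt{\alpha D},\qquad|u-v|_0\leq4\sqrt{\alpha D}.
\]
Also $|u|_+^2\leq\tr[\tau_x^+T_x^+]/\lambda\leq4\beta D$, and likewise $|v|_-^2\leq4\beta D$.

By (\ref{ab}) and $\sqrt{10}>e$, for large $n$ we have $|u|_0\geq1/2$ and $|u-v|_0\leq e^{-m}|u|_0$. Therefore
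\[
h_m(m)\leq16\beta D=\delta^{3m}\,10^{-n+o(n)}<(\delta^3/9)^m.
\]
This contradicts Lemma \ref{lem:rigid} with $\gamma=1$.
\end{proof}

\section{Conclusions}

For two states, and for ensembles in which one pair is at least four times closer than all others, the MQCB is attained by processing blocks of slowly growing length and passing one qubit between them. If the closest pair is faithful, the optimal $s$ can be taken in $(0,1)$. Proposition \ref{prop:main} then shows that $O(\log(1/\varepsilon))$ qubits in total give the exponent $\xi(\Sigma)-\varepsilon$. For general ensembles, already for triples, a memory of $o(\log n)$ qubits can lose a constant fraction of the exponent.

We have not determined the largest constant that can replace $1/4$ in (\ref{gap}); part c) shows that it cannot be replaced by $1$. The optimal worst case coefficient of $\log_2n$ also remains open. For $d=4$ it lies between $1/3$ and $6$.

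\end{document}
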